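# Maximum Swarm Size for Distributed Optimization of Time-Varying Quadratic Cost Functions with Delayed Interaction and Bounded Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many agents can take part in distributed optimization with swarm tracking behavior. The center of $N$ agents in $\mathbb R^m$ must converge to the minimizer of a sum of private quadratic costs with a common Hessian, while the agents stay connected and at least a distance $d$ apart. The local minimizers drift arbitrarily with speed at most $\nu$, the agents move with speed at most $V$, and all sensing and communication between neighbors is delayed by $\tau>0$. It is proved that, for a given interaction range, these parameters bound $N$ for every deterministic algorithm and every swarm shape. Matching bounds are obtained for swarms of radius $O(N^{1/m})$ whose interaction range exceeds $3d$. If $V\ge4\nu$ and the delay is small, the largest size is $(d/\nu\tau)^{\Theta(V/\nu)}$. If $V$ and $\tau$ are fixed, the largest trackable drift is $\Theta(1/\log N)$. A linear multiscale algorithm attains both orders. The size bounds are extended to speed-limited double integrators under conditions on the accelerations.

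## I. Introduction

Flocking algorithms steer a group along a reference trajectory using local interaction, without collisions or loss of connectivity [1], [2]. Rahili, Ren and Ghapani [3] replaced the reference by a team objective: the center of the swarm should follow the minimizer of a sum of private time-varying costs. They proposed signum-based controllers for costs with gradients $\sigma x+g_i(t)$. That problem is developed further in [4]. For agents that are allowed to coincide, exact tracking has been obtained for averages of signals [5] and for broader classes of costs [6], [7].

These controllers react to neighbors instantaneously, so information can cross a swarm of any size in zero time. With a delay, no agent knows the current optimum. The center can nevertheless follow it, because the center moves correctly whenever each agent copies the drift of its own minimizer. The difficulty is to prevent collisions and disconnection, using outdated information, without disturbing the center. Whether this can be done in arbitrarily large swarms decides whether the framework of [3] is scalable.

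Known limitations of local control do not settle this question. The results on string stability in [8] and on coherence in [9] concern linear feedback. Farnam and Sarlette [10] use finite propagation speed to treat nonlinear controllers, but require identical controllers, relative measurements and a fixed chain. Here the agents may know their absolute positions, use different controllers with unlimited memory, and exchange neighbors freely.

In this paper, we show that exact swarm tracking does not scale, and we determine how far it extends for compact swarms. Let $R$ be the interaction range and $c=V+R/\tau$. For deterministic algorithms, worst-case costs of the above form, and fixed $m$ and $R/d$, the main results (Theorem 3.9) are as follows.

1. Every swarm that tracks exactly satisfies $\log N=O\big((V/\nu)^2\log(2c/\nu)\big)$.
2. Suppose that $R>3d$, $V\ge4\nu$ and $\tau\le d\nu/(4m^4V^2)$. Among swarms of radius $O(dN^{1/m})$, the largest size satisfies
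$$\log N_{\max}=\Theta\Big(\frac V\nu\log\frac d{\nu\tau}\Big).$$
3. For the same swarms, with $R>3d$ and with $V$ and $\tau$ fixed, the largest trackable drift is $\Theta(1/\log N)$.

With instantaneous relaying, any $V>\nu$ would suffice for every $N$. The limit $\tau\to0$ is therefore singular.

Several ideas are borrowed. Adding zero-sum corrections to a local feedforward term underlies [3] and [5]. An adversary that gains a fixed amount at each of logarithmically many scales appears in gradient clock synchronization [11], [12], and a related argument across scales appears in [13]. Shifted grids [14] and Whitney decompositions [15] are standard. The main new step is Lemma 3.8, which shows that collision avoidance consumes part of the available speed at each scale, however the agents rearrange.

Section II collects notation and three tools. Sections III and IV treat single-integrator and double-integrator dynamics. Section V gives an example and discusses what remains open.

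## II. Notations and Preliminaries

Throughout, $N\ge2$, $0<d<R$, $0<\nu\le V$, and $\|\cdot\|$ is the Euclidean norm. Agents $i$ and $j$ are neighbors in the graph $\mathcal G(t)$ if $\|x_i(t)-x_j(t)\|<R$. The center is $\bar x=\frac1N\sum_ix_i$. The letters $C$ and $\kappa$ denote positive constants that depend only on $m$ and may change from line to line. Cubes are half-open and parallel to the axes.

**Lemma 2.1.** A rectangle with sides $s_1,\dots,s_m\ge d$ contains at most $C\prod_k(s_k/d)$ points with mutual distances at least $d$.

*Proof:* The open balls of radius $d/2$ about the points are disjoint and lie in a rectangle with sides $2s_k$. ∎

Given points $y_1,\dots,y_N$ and a grid of cubes of side $\ell$, consider the matrix whose $i$th row averages over the points in the cube containing $y_i$. Let $K^{\ell}$ be the mean of this matrix over all translations of the grid.

**Lemma 2.2.** The matrix $K^\ell$ is doubly stochastic. Its $i$th row is supported on, and determined by, the points within $\sqrt m\,\ell$ of $y_i$. Moreover,
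$$\sum_j|K^\ell_{ij}-K^\ell_{i'j}|\le2\sqrt m\,\|y_i-y_{i'}\|/\ell. \tag{1}$$

*Proof:* The first two claims hold for each translation. Rows $i$ and $i'$ agree unless the grid separates $y_i$ from $y_{i'}$, which has probability at most $\|y_i-y_{i'}\|_1/\ell$. ∎

**Lemma 2.3.** For $1\le q\le m$ there is a Lipschitz function $\psi:\mathbb R^q\to[-C,C]$ that is continuously differentiable off $\mathbb Z^q$ and has the following property. With the convention $\nabla\psi=0$ on $\mathbb Z^q$, for all $y\notin\mathbb Z^q$ and all $y'$,
$$\tfrac14\le\|\nabla\psi(y)\|\le2\sqrt m,\qquad\|\nabla\psi(y')-\nabla\psi(y)\|\le\frac{C\|y'-y\|}{\operatorname{dist}(y,\mathbb Z^q)}.$$

*Proof:* Let $h$ be 2-periodic, with $h(s)=s^2$ for $|s|\le\frac12$ and $h(s)=\frac12-(s-1)^2$ for $|s-1|\le\frac12$. The function $\psi_0(y)=\sum_kh(y_k)$ has a Lipschitz gradient of norm $2\operatorname{dist}(y,\mathbb Z^q)$.

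For $\alpha\in\mathbb Z^q$ and $\rho=\|y-\alpha\|\le\frac12$, we have $\psi_0(y)=\psi_0(\alpha)+P(y-\alpha)$ with $P(\xi)=\sum_k\pm\xi_k^2$. Obtain $\psi$ by multiplying $P$ on each such ball by $\chi(\rho)=\rho+1/(4\rho)$. The pieces join with continuous gradient because $\chi(\frac12)=1$ and $\chi'(\frac12)=0$.

Since $\|\nabla P\|=2\rho$, $|P|\le\rho^2$ and $\rho|\chi'|\le\chi$, the gradient on the punctured ball has norm between $\rho\chi\ge\frac14$ and $3\rho\chi\le\frac32$. The second derivatives there are at most $C/\rho$. This gives the last inequality when $\|y'-y\|\le\frac12\operatorname{dist}(y,\mathbb Z^q)$. Otherwise it follows from the bound on the gradient. ∎

## III. Swarm Tracking with Delayed Interaction for Single-Integrator Dynamics

### A. Problem formulation

The agents obey
$$\dot x_i=u_i,\qquad\|u_i\|\le V. \tag{2}$$
As in [3], the private cost of agent $i$ has gradient $\nabla f_i(x,t)=\sigma x+g_i(t)$, with $\sigma>0$. Its minimizer is $r_i=-g_i/\sigma$, and the minimizer of $\sum_if_i$ is
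$$x^*(t)=\frac1N\sum_ir_i(t).$$
An *input* is a family $r=(r_1,\dots,r_N)$ of $\nu$-Lipschitz functions on $[0,\infty)$.

**Definition 3.1.** The *record* $I_i(t)$ of agent $i$ consists of $x_i(0)$, the restriction of $r_i$ to $[0,t]$, and, for each $s\in[0,t-\tau]$, the labels and records $I_j(s)$ of its neighbors at time $s$. An *algorithm* specifies $x_i(t)$ as a deterministic function of $(i,t,I_i(t))$, in such a way that (2) holds for every input.

The trajectories are determined successively on intervals of length $\tau$. Since $I_j(s)$ determines the past motion of agent $j$, the definition covers both sensing and unrestricted messages. An algorithm may depend on all parameters and on the initial configuration.

**Definition 3.2.** An algorithm *tracks with error* $\eta$ from a given initial configuration if, for every input,

1. $\|x_i(t)-x_j(t)\|\ge d$ for all $i\ne j$ and all $t$;
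2. $\mathcal G(t)$ is connected for all $t$;
3. $\limsup_{t\to\infty}\|\bar x(t)-x^*(t)\|\le\eta$.

It *tracks exactly* if $\eta=0$. It has *radius* $L$ if $\limsup_{t\to\infty}\max_i\|x_i-\bar x\|\le L$ for every input.

### B. A multiscale algorithm

Write $d_{ij}=\|x_i(0)-x_j(0)\|$ and $\Delta=\max_{i,j}d_{ij}/d$.

**Assumption 3.3.** For all $i\ne j$, $d_{ij}\ge2d$, and agents $i$ and $j$ are joined by a path of at most $\Lambda d_{ij}/d$ links, each of initial length less than $2R/3$.

Choose an integer $n\ge1$ and put $b=\Delta^{1/n}$. Let $K_0=I_N$ and $K_n=\frac1N\mathbf 1\mathbf 1^T$. For $0<k<n$, let $K_k$ be the matrix of Lemma 2.2 for the initial positions and $\ell=db^k$. Put $T_0=0$ and $T_k=\sqrt m\,\Lambda b^k\tau$ for $k\ge1$, and set $r_j(t)=r_j(0)$ for $t<0$. The algorithm is
$$u_i(t)=\dot r_i(t)+\sum_{k=1}^n\sum_j(K_k-K_{k-1})_{ij}\,\dot r_j(t-T_k)+\dot e(t). \tag{3}$$
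The common translation $e$ is zero until time $T_n$. It then moves with speed $\nu$ to $x^*(0)-\bar x(0)$ and stays there. Thus each agent first carries its own drift, and shares it with larger groups as they learn of it.

**Theorem 3.4.** Suppose that Assumption 3.3 holds and
$$(2n+2)\nu\le V,\qquad4mn\Lambda\nu\tau\,\Delta^{1/n}\le d. \tag{4}$$
Then (3) is an algorithm in the sense of Definition 3.1, and it tracks exactly. Moreover, $\bar x=x^*$ after a finite time, and for all $i,j,t$,
$$\|(x_i-x_j)(t)-(x_i-x_j)(0)\|\le d_{ij}/2. \tag{5}$$

*Proof:* The rows of each $K_k$ are probability vectors, so $\|u_i\|\le(2n+2)\nu\le V$. The columns of $K_k-K_{k-1}$ sum to zero, so $\dot{\bar x}=\dot x^*+\dot e$. Hence $\bar x=x^*$ once $e$ stops.

Integrating (3) and regrouping gives
$$x_i(t)-x_i(0)=\sum_{k=0}^{n-1}\sum_j(K_k)_{ij}\big[r_j(t-T_k)-r_j(t-T_{k+1})\big]+x^*(t-T_n)-x^*(0)+e(t).$$
Each bracket has norm at most $\nu T_{k+1}$, and the last three terms do not depend on $i$. Inequality (1) also holds for $K_0$ with $\ell=d$, because $d_{ij}\ge2d$. The left side of (5) is therefore at most
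$$\sum_{k=0}^{n-1}\frac{2\sqrt m\,d_{ij}}{db^k}\,\nu T_{k+1}=\frac{2mn\Lambda\nu\tau b}{d}\,d_{ij}\le\frac{d_{ij}}2.$$
Consequently all distances stay at least $d$, and the links of Assumption 3.3 are preserved.

It remains to check that agent $i$ has the data it uses. The $k$th term of (3) vanishes before time $T_k$. Afterwards it involves only agents with $d_{ij}\le\sqrt m\,db^k$. These are at most $T_k/\tau$ preserved links away, so $I_i(t)$ contains $I_j(t-T_k)$. In the same way, every agent knows $x^*(0)-\bar x(0)$ at time $T_n$. ∎

### C. Limits for arbitrary algorithms

Put
$$c=V+R/\tau,\qquad\Gamma=\frac{2c}\nu\log\frac{2NR}d,$$
and note that $\Gamma>2$.

**Theorem 3.5.** Suppose that an algorithm tracks with error $\eta$ from some initial configuration.

(i) In all cases, $\;N^{1+1/m}\le(1+N\eta/d)\,\Gamma^{C(V/\nu)^2}$.

(ii) If it has radius $L$, then $\;\big(N(d/L)^{m-1}\big)^{m+1}\le(1+N\eta/d)\,\Gamma^{CV/\nu}$.

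(iii) If it has radius $\lambda dN^{1/m}$ with $\lambda\ge1$, then $\;N^{1+1/m}\le(1+N\eta/d)(2\lambda)^{Cc/\nu}$.

Fix such an algorithm and a number $\eta'>\eta$. Put $z_i=x_i-r_i$, so that $\sum_iz_i=N(\bar x-x^*)$ and $\|\dot z_i\|\le2V$. We call $\dot z_i$ the *correction* of agent $i$.

The idea behind (i) and (ii) is that a group cannot quickly change its mean correction, since distant agents would have to compensate before being informed. Meanwhile, the input can push the group's members together. To resist, some subgroup needs a larger mean correction, and the argument is repeated on that subgroup.

**Lemma 3.6.** There are an input $r^0$ and a time $t_*$ such that every input agreeing with $r^0$ on $[0,t_*]$ satisfies
$$\Big\|\sum_iz_i(t)\Big\|\le N\eta'\quad\text{for all }t\ge t_*. \tag{6}$$

*Proof:* Otherwise we can construct inputs $r^k$ and times $t_{k+1}\ge t_k+1$ such that $r^{k+1}$ agrees with $r^k$ on $[0,t_k]$ and produces an error above $\eta'$ at $t_{k+1}$. By causality, the limiting input produces an error above $\eta'$ at all these times. This contradicts Definition 3.2. ∎

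Inputs agreeing with $r^0$ on $[0,t_*]$ are called *continuations*. Quantities computed under an input $r'$ carry a prime.

**Lemma 3.7.** Let $r$ and $r'$ agree on $[0,t_0]$, and let $r_i=r_i'$ for all $i$ outside a set $S$. An agent that is farther than $2cT$ from every agent of $S$ at time $t_0$ has the same trajectory on $[0,t_0+T]$ under both inputs.

*Proof:* Let $X_S=\{x_j(t_0):j\in S\}$. We show by induction on $k\ge0$ that if $I_i(t)\ne I_i'(t)$ and $t\le t_0+(k+1)\tau$, then in both runs
$$\operatorname{dist}(x_i(t),X_S)\le V(t-t_0)+kR.$$
This is clear for $i\in S$. For $i\notin S$, the data received from some time $s\le t-\tau$ differ. Choose such an $s$ less than $\tau$ above the infimum of these times. Then $I_i(s)=I_i'(s)$, so $x_i(s)=x_i'(s)$.

Hence some agent $j$ with $I_j(s)\ne I_j'(s)$ is a neighbor of $i$ at time $s$ in at least one run. This requires $t_0<s\le t_0+k\tau$, which is impossible for $k=0$. For $k\ge1$, the induction hypothesis for $j$ gives $\operatorname{dist}(x_i(s),X_S)\le V(s-t_0)+kR$, and the speed bound completes the induction.

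Take $k=\lceil T/\tau\rceil-1$. An agent affected by time $t_0+T$ was within $2VT+kR\le2cT$ of $X_S$ at time $t_0$. ∎

Fix $q\in\{1,m\}$, and let $\pi$ be the projection onto the first $q$ coordinates. Put $\delta=\delta_0\Gamma^{-2}$ and $\theta=\delta^{5m+2}$, where $\delta_0$ is sufficiently small in terms of $m$. Then
$$\delta V\le\delta_0\nu,\qquad\delta V^2\le\delta_0\nu^2,\qquad\delta c\le V,\qquad1+\log_2(8NR/d)\le1/\delta. \tag{7}$$

A *box* is a set $B=Q\times[t_0,t_0+T)$, where $Q$ is a cube of side $\ell\in[d,8NR]$, $t_0\ge t_*$ and $T=\delta^2\ell/c$. Under a given continuation, the *mass* $M(E)$ of a space-time set $E$ is the total time that the agents spend in it. The mean correction and the normalized occupancy of a box are
$$p(B)=\frac1{M(B)}\sum_i\int\mathbf 1_B(x_i(t),t)\,\pi\dot z_i\,dt,\qquad\omega(B)=\frac{M(B)}T\Big(\frac d\ell\Big)^{m-q}.$$
Let $S(B)$ be the set of agents farther than $4cT$ from the complement of $Q$ at time $t_0$. These agents remain in $Q$ throughout the time interval. The box is *regular* if $|S(B)|T\ge(1-\delta)M(B)>0$.

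**Lemma 3.8.** Let $B$ be regular under a continuation $r$, and suppose that
$$\omega(B)\ge1/\theta,\qquad2N\eta'\le\delta VM(B). \tag{8}$$
Then there are a continuation $r'$ and a box $B'$, regular under $r'$, such that $\omega'(B')\ge\theta\omega(B)$ and
$$p'(B')\ge p(B)+\kappa\nu\ \text{ if }q=1,\qquad\|p'(B')\|^2\ge\|p(B)\|^2+\kappa\nu^2\ \text{ if }q>1.$$

*Proof:* Write $M,p,S$ for $M(B),p(B),S(B)$. The constants $C$ in this proof do not depend on $\delta_0$.

*Step 1: The new input.* Put $w=\delta^4\ell$, so that $w\le\delta VT$ by (7). Define
$$y(x,t)=\frac{\pi x-(t-t_0)p}w,\qquad F=\nabla\psi(y),\qquad\rho=w\operatorname{dist}(y,\mathbb Z^q).$$
For two space-time points, put $\varepsilon=\|x'-x\|+2V|t'-t|$. Since $\|p\|\le2V$, Lemma 2.3 gives
$$|\rho(x',t')-\rho(x,t)|\le\varepsilon,\qquad\|F(x',t')-F(x,t)\|\le C\varepsilon/\rho(x,t). \tag{9}$$

Divide $[t_0,t_0+T)$ into intervals of length at most $d/V$. On each interval, give $r_i'$, for $i\in S$, the constant velocity $-\nu F/\|F\|$ in the first $q$ coordinates and zero in the others. Here $F$ is evaluated at the agent's position in the new run at the start of the interval, and the velocity is zero if $F=0$. Hold these $r'_i$ constant after $t_0+T$, and leave the rest of the input unchanged. By causality, this defines a continuation.

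Let $Z=\{(x,t)\in B:\rho<4d/\delta\}$. By (9), for $i\in S$,
$$F(x_i'(t),t)\cdot\pi\dot r_i'(t)\le-\nu/4+C\delta\nu\quad\text{whenever }(x_i'(t),t)\in B\setminus Z. \tag{10}$$

*Step 2: The mean correction is preserved.* Agents within $2cT$ of $S$ at time $t_0$ stay in $Q$ throughout both runs. By Lemma 3.7, all other agents have unchanged $x_i$ and $z_i$. Therefore $M'(B)=M$ and
$$M\,(p'(B)-p)=\pi\sum_i(z_i'-z_i)(t_0+T).$$
By (6) and (8),
$$\|p'(B)-p\|\le\delta V. \tag{11}$$

*Step 3: Decomposition into smaller boxes.* At a fixed time, the set $\{x\in Q:\rho\le s\}$ is covered by $C\delta^{-4q}$ rectangles, each with $q$ sides of length $2s$ and $m-q$ sides of length $\ell$. Lemma 2.1 and (8) give
$$M'(Z)\le C\delta^{-5q}(\ell/d)^{m-q}T=C\delta^{-5q}M/\omega(B)\le C\delta M. \tag{12}$$

Choose $\xi$ uniformly in $[0,\ell)^m$. For $j\ge0$, form the products of the cubes of the grid $\xi+2^{-j}\ell\,\mathbb Z^m$ with the $2^j$ equal parts of $[t_0,t_0+T)$. Call a product *small* if its spatial side is at most $\delta$ times the infimum of $\rho$ on it. A *cell* is a maximal small product.

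By (9), a product containing $(x,t)$ is small if its side is at most $\delta\rho(x,t)/2$. Hence each point with $\rho>0$ lies in exactly one cell, whose side $\ell'$ satisfies
$$\delta\rho/4<\ell'\le\delta\rho. \tag{13}$$

Let $\mathcal F$ consist of the cells that lie in $B$, have side at least $d$, and have positive mass under $r'$. Each is a box. Agents of $S$ stay farther than $3\delta^2\ell$ from the complement of $Q$, while cells have spatial diameter at most $m\delta w$. So an agent of $S$ outside $Z$ is in a cell contained in $B$, and this cell has side at least $d$ by (13). By regularity and (12), $\mathcal F$ carries all but $C\delta M$ of the mass of $B$. We now discard two kinds of cells.

First, discard the irregular cells. For a cell $B'$ of side $\ell'$ and duration $T'$, the difference $M'(B')-|S'(B')|T'$ is at most the mass of $B'$ within $5\delta^2\ell'$ of its spatial boundary. For a fixed point, (13) allows only two values of $\ell'$, independently of $\xi$. The point therefore lies in such a boundary layer with probability at most $20m\delta^2$. Fix $\xi$ for which these layers have mass at most $20m\delta^2M$ in $B$. The irregular cells then have total mass at most $20m\delta M$.

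Second, discard the cells with $\omega'(B')<\theta\omega(B)$. On a cell of side $\ell'$ we have $\rho<4\ell'/\delta$. Comparing volumes with the covering above shows that at most $C\delta^{-5q}(\ell/\ell')^{m-q}$ such cells of $\mathcal F$ are present at any time. By (7), at most $1/\delta$ different sides occur. Integrating over time gives
$$\sum_{B'\in\mathcal F}(\ell'/d)^{m-q}T'\le C\delta^{-5q-1}(\ell/d)^{m-q}T.$$
These discarded cells thus have mass at most $C\theta\delta^{-5q-1}M\le C\delta M$.

The retained cells are regular, satisfy the required bound on $\omega'$, and have total mass at least $(1-C\delta)M$.

*Step 4: The corrections must differ between cells.* For $i\in S$, the chain rule along the new trajectory gives
$$\int_{t_0}^{t_0+T}F\cdot(\pi\dot z_i'-p)\,dt=w\big[\psi(y)\big]_{t_0}^{t_0+T}-\int_{t_0}^{t_0+T}F\cdot\pi\dot r_i'\,dt.$$
This remains valid if $y$ visits $\mathbb Z^q$, since the Lipschitz function $\psi(y)$ has derivative zero at almost every such time. Sum over $S$, and use (10), (12), $w\le\delta VT$ and $(1-\delta)M\le|S|T\le M$, to obtain
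$$\sum_{i\in S}\int_{t_0}^{t_0+T}F\cdot(\pi\dot z_i'-p)\,dt\ge(\nu/4-C\delta V)M. \tag{14}$$

The integrand is bounded by $CV$. We may therefore integrate instead over all agents while they are in retained cells, at a cost of $C\delta VM$. On each cell, $F$ varies by at most $C\delta$, by (9) and (13).

For retained cells, let $\mu_{B'}$ be the probability weights proportional to $M'(B')$, and put $\zeta_{B'}=p'(B')-p$. From (14), $\|F\|\le2\sqrt m$, (11) and (7), we get
$$\sum\mu_{B'}\|\zeta_{B'}\|\ge\frac\nu{10\sqrt m},\qquad\Big\|\sum\mu_{B'}\zeta_{B'}\Big\|\le C\delta V.$$
If $q=1$, the mean of the positive parts $\frac12(|\zeta_{B'}|+\zeta_{B'})$ is at least $\kappa\nu$. If $q>1$, the Cauchy–Schwarz inequality and (7) give
$$\sum\mu_{B'}\|p+\zeta_{B'}\|^2\ge\|p\|^2-C\delta V^2+\frac{\nu^2}{100m}\ge\|p\|^2+\kappa\nu^2.$$
In either case, some retained cell has the required increase. ∎

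*Proof of Theorem 3.5(i) and (ii):* Connectivity implies that the algorithm has radius $NR$, and separation implies that any radius is at least $d/2$. We may thus assume $d/2\le L\le NR$.

Under $r^0$, choose $t_0\ge t_*$ at which all agents are within $2L$ of $\bar x$. Take the box that starts at $t_0$ and whose cube has side $8L$ and center $\bar x(t_0)$. All agents belong to its set $S$, so it is regular, with occupancy
$$\omega_0=N(d/8L)^{m-q}.$$

Apply Lemma 3.8 repeatedly. Since $\|p\|\le2V$ always, this is possible at most $J$ times, where $J=CV/\nu$ if $q=1$ and $J=C(V/\nu)^2$ if $q>1$. We arrive at a box with $\omega\ge\theta^J\omega_0$ that violates (8).

If the first condition fails, then $\omega<1/\theta$. Suppose the second fails. Lemma 2.1 gives $\omega\le C(\ell/d)^q$, and (7) gives $VT\ge\delta^3\ell$. Hence
$$2N\eta'>\delta VM\ge\delta^4d\,\omega\,(\ell/d)^{m-q+1}\ge\kappa\delta^4d\,\omega^{(m+1)/q}.$$
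Since $1/\theta\le\Gamma^C$, both cases imply
$$\omega_0^{(m+1)/q}\le(1+N\eta'/d)\,\Gamma^{CJ}.$$
Let $\eta'\downarrow\eta$. The choice $q=m$ gives (i), and the choice $q=1$ gives (ii). ∎

*Proof of Theorem 3.5(iii):* Here the input raises the density at each scale. Let $\phi(x)=\prod_k\max\{1-|x_k|,0\}$. Summing over $\alpha\in\mathbb Z^m$,
$$\sum\phi(x-\alpha)=1,\qquad\sum\alpha\,\phi(x-\alpha)=x,\qquad\phi(x/6)=\sum\phi(\alpha/6)\,\phi(x-\alpha). \tag{15}$$
Put $L=\lambda dN^{1/m}$ and $\ell_0=4L$. Fix $t_1\ge t_*+\ell_0/c$ at which, under $r^0$, all agents are within $2L$ of $\bar x$. Define
$$D(\ell)=\sup\ \ell^{-m}\sum_i\phi\big((x_i(t_1)-o)/\ell\big),$$
where the supremum is over continuations and points $o$. Then $D(\ell_0)\ge(8\lambda d)^{-m}$, and Lemma 2.1 gives $D(\ell)\le Cd^{-m}$ for $\ell\ge d$.

Let $\gamma=\gamma_0\nu/c$, with $\gamma_0$ small in terms of $m$. We claim that, for $\ell\le\ell_0$,
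$$D(\ell/6)\le(1+\gamma)D(\ell)\quad\Longrightarrow\quad N\eta'\ge\kappa\,(\nu/c)\,D(\ell)\,\ell^{m+1}. \tag{16}$$

Write $s=\ell/6$ and $D=D(\ell)$. Choose a continuation and a point $o$ with value at least $(1-\gamma)D$, and take $o$ as the origin. Put $D_\alpha=s^{-m}\sum_i\phi(x_i(t_1)/s-\alpha)$. By (15), the chosen value is a convex combination of the $D_\alpha$ with $\|\alpha\|_\infty\le5$, with weights at least $6^{-2m}$. Each $D_\alpha$ is at most $(1+\gamma)D$, so each of these is at least $(1-C\gamma)D$. In particular, $S=\{i:\|x_i(t_1)\|_\infty<s\}$ has at least $s^mD/2$ members.

Let $T=s/c$. From time $t_1-T$, move all $r_i$ with $i\in S$ at speed $\nu$ in a common direction along the first axis. One of the two directions changes $\sum_ir_i(t_1)$ by at least $|S|\nu T$. Call that continuation $r'$.

By Lemma 3.7, every affected agent satisfies $\|x_i(t_1)\|_\infty<s+2cT+2VT\le5s$ in both runs. The differences $D'_\alpha-D_\alpha$ therefore vanish unless $\|\alpha\|_\infty\le5$. They sum to zero and are each at most $C\gamma D$, so their absolute values sum to at most $C\gamma D$.

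By (15), $\sum_ix_i(t_1)=s^{m+1}\sum\alpha D_\alpha$, which thus changes by at most $C\gamma Ds^{m+1}$. Now (6) gives
$$2N\eta'\ge\Big(\frac\nu{2c}-C\gamma\Big)Ds^{m+1},$$
which proves (16).

Put $\ell_k=6^{-k}\ell_0$, and let $k$ be the first index for which $\ell_k<d$ or $D(\ell_{k+1})\le(1+\gamma)D(\ell_k)$. The bounds on $D$ give $k\le C(c/\nu)\log(2\lambda)$ and $D(\ell_k)\ge(8\lambda d)^{-m}$. In either case, using (16) for the second,
$$(\ell_k/d)^{m+1}\le C\lambda^m(c/\nu)(1+N\eta'/d).$$
Since $\ell_k/d\ge6^{-k}N^{1/m}$, letting $\eta'\downarrow\eta$ proves (iii). ∎

### D. The maximum swarm size

**Theorem 3.9.** Fix $m$ and $R/d$. For parts (b) and (c), assume $R>3d$ and fix $\lambda\ge3\sqrt m$. The implied constants depend only on the quantities declared fixed, and the initial configuration may be chosen freely.

(a) Exact tracking requires $\log N=O\big((V/\nu)^2\log(2c/\nu)\big)$.

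(b) Fix $\beta\ge1/m$ with $(m-1)\beta<1$. Suppose that $V\ge4\nu$ and $\tau\le d\nu/(4m^4V^2)$. The largest $N$ for which exact tracking with radius $\lambda dN^\beta$ is possible satisfies
$$\log N_{\max}=\Theta\Big(\frac V\nu\log\frac d{\nu\tau}\Big).$$

(c) Fix $V\tau/d$. The supremum of the drifts $\nu$ for which $N$ agents can track exactly with radius $\lambda dN^{1/m}$ is $\Theta(V/\log N)$.

*Proof:* For (a), put $A=C(V/\nu)^2$ and $s=\log(2NR/d)$. Theorem 3.5(i) gives
$$\log N\le A\log(2c/\nu)+A\log s.$$
Now use $A\log s\le s/2+A\log(2A)$ and $\log(2A)\le C\log(2c/\nu)$.

For (b), put $X=d/(\nu\tau)$. The hypotheses give $\sqrt X\ge2m^2V/\nu\ge8$, so $c/\nu\le(1+R/d)X$. The same calculation, applied to Theorem 3.5(ii), gives the upper bound. The upper bound in (c) is Theorem 3.5(iii).

For the lower bounds, place the agents at the first $N$ points, in lexicographic order, of $2d\{0,\dots,\lceil N^{1/m}\rceil-1\}^m$. Any two of these points are joined by a lattice path through their coordinatewise minimum. Hence Assumption 3.3 holds with $\Lambda=\sqrt m/2$, and $\Delta\le2\sqrt m\,N^{1/m}$. Whenever (4) holds, (5) shows that the radius is at most $3\sqrt m\,dN^{1/m}$.

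In (b), take $n=\lfloor V/(2\nu)\rfloor-1$, which is at least $V/(6\nu)$. Condition (4) holds if $2m^2V\tau N^{1/(mn)}\le d$. Since $d/(2m^2V\tau)\ge\sqrt X$, it holds for all $N\le X^{mV/(12\nu)}$.

In (c), take $n=\lceil\log_2\Delta\rceil$. Then (4) holds with $\nu=\kappa\min\{V,d/\tau\}/\log N$. ∎

**Remark 3.10.** The lower bounds in (b) and (c) hold from every connected initial configuration with $d_{ij}\ge2d$, if initial links may be released. The agents wait for a time $N\tau$ to learn the configuration, form the lattice, and then start (3). For $m=1$, they form it by shrinking all gaps to $2d$.

For $m\ge2$, root a spanning tree at an agent with the largest first coordinate, and put the lattice origin $2d$ beyond it along that axis. Move leaves one at a time to successive lattice sites, with the root last. Each mover follows links between stationary agents and passes around those agents on spheres of radius $d$. The enclosed open balls are disjoint, so separation and connectivity are maintained.

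**Remark 3.11.** The restriction to quadratic costs is forced by the delay, in the following sense. Let $f_i=h_i(x)+g_i(t)^Tx$, where the $g_i$ are arbitrary signals with a given positive Lipschitz bound and $h=\sum_ih_i$ is differentiable and strongly convex. Then exact tracking requires $h$ to be quadratic.

Indeed, $x^*=\Phi(-\sum_ig_i)$ with $\Phi=(\nabla h)^{-1}$. The proof of Lemma 3.6 gives an initial segment after which the error is at most any prescribed $\eta'>0$. After it, steer $-\sum_ig_i$ to any point $s$. During the next interval of length $\tau$, change $-g_1$ by $0$ or $\alpha_1$ and $-g_2$ by $0$ or $\alpha_2$, with $\alpha_1,\alpha_2$ small. No agent can react to both changes, so
$$\|\Phi(s+\alpha_1+\alpha_2)-\Phi(s+\alpha_1)-\Phi(s+\alpha_2)+\Phi(s)\|\le4\eta'.$$
Since $\eta'$ is arbitrary, the continuous map $\Phi$ is affine.

## IV. Swarm Tracking with Delayed Interaction for Double-Integrator Dynamics

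Now let the agents obey
$$\dot x_i=v_i,\qquad\dot v_i=u_i,\qquad\|v_i\|\le V,\qquad\|u_i\|\le U,\qquad v_i(0)=0. \tag{17}$$
Inputs are restricted to those whose velocities $\dot r_i$ are also $a$-Lipschitz, for a given $a>0$. Definitions 3.1 and 3.2 are read with these two changes. Individual velocities are not required to agree.

To start from rest, define
$$\hat r_i(t)=r_i(0)+\int_0^t\min\{1,as/\nu\}\,\dot r_i(s)\,ds,$$
with $\hat r_i(t)=r_i(0)$ for $t<0$. The algorithm is
$$u_i(t)=\ddot{\hat r}_i(t)+\sum_{k=1}^n\sum_j(K_k-K_{k-1})_{ij}\,\ddot{\hat r}_j(t-T_k)+\ddot e(t). \tag{18}$$
Here $e$ is zero until time $T_n+\nu/a$. It then moves from rest to rest to $x^*(\nu/a)-\bar x(\nu/a)$, with speed at most $\nu$ and acceleration at most $2a$.

**Theorem 4.1.** For system (17), the following statements hold.

(a) Under Assumption 3.3, condition (4) and $U\ge(4n+4)a$, algorithm (18) tracks exactly and satisfies (5). After a finite time, the mean position is $x^*$ and the mean velocity is $\dot x^*$.

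(b) For any $U$, an algorithm that tracks with error $\eta$ satisfies the bounds of Theorem 3.5 with $\eta+\nu^2/a$ in place of $\eta$.

(c) If $\nu^2\le ad$ and $U\ge2aV/\nu$, then Theorem 3.9(a) remains true, and so does Theorem 3.9(b) with $\beta=1/m$.

*Proof:* For (a), the signals $\hat r_i$ are $\nu$-Lipschitz, start with zero velocity, and have acceleration at most $2a$. Integrating (18) gives (3) with $\hat r$ in place of $r$ and with the new $e$. The speed, distortion and information arguments of Theorem 3.4 apply unchanged, and $\|u_i\|\le(4n+4)a$. For $t\ge\nu/a$, the quantity $\bar x-x^*-e$ is constant. Every agent knows this constant by time $T_n+\nu/a$, and the motion of $e$ cancels it.

For (b), take any $\nu$-Lipschitz input, extended by its initial value to negative times. Let each agent compute
$$\tilde r_i(t)=\frac1h\int_{t-h}^tr_i(s)\,ds,\qquad h=\frac{2\nu}a.$$
The derivative $(r_i(t)-r_i(t-h))/h$ has norm at most $\nu$ and is $a$-Lipschitz. Also, $\|\tilde r_i-r_i\|\le\nu h/2=\nu^2/a$. Running the given algorithm on $\tilde r$ therefore defines an algorithm for (2) with the same radius and with error $\eta+\nu^2/a$. Theorem 3.5 applies to it.

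For (c), we have $1+N\nu^2/(ad)\le2N$. Part (b) thus gives $N^{1/m}\le2\Gamma^{C(V/\nu)^2}$ in general, and $N^{1/m}\le2\lambda^{m^2-1}\Gamma^{CV/\nu}$ for radius $\lambda dN^{1/m}$. The upper bounds follow as in Theorem 3.9. The lower bound follows from part (a), since (4) implies $(4n+4)a\le2aV/\nu\le U$. ∎

## V. Example and Discussion

The following figures are evaluations of condition (4). Consider a planar square lattice with spacing $2$ m, and take $d=1$ m, $R=3.5$ m, $V=10$ m/s, $\nu=1$ m/s and $\tau=10$ ms. Then $\Lambda=1/\sqrt2$.

With $n=1$, each agent carries its own drift until the global average arrives, and (4) covers a $7\times7$ swarm. With $n=4$, the condition allows $\Delta\le381$ and covers a $135\times135$ swarm. The center of these 18,225 agents tracks without error, although a message needs 2.68 s to travel between opposite corners along the lattice links. Reducing the delay to 1 ms raises the guaranteed size above $10^{12}$. The constants in Theorem 3.5 have not been optimized, so that theorem describes scaling and does not give a useful numerical ceiling for this example.

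One gap concerns very elongated swarms. Theorem 3.9(b) covers all connected swarms on the line, and swarms of radius $O(N^\beta)$ with any fixed $\beta<1$ in the plane. For $m\ge2$ with no restriction on the radius, we prove that the size is bounded, but the factor in the exponent is determined only between $V/\nu$ and $(V/\nu)^2$. Randomized algorithms, measurement noise and limited bandwidth are not treated.

## VI. Conclusions

Distributed optimization with swarm tracking behavior was examined for drifting quadratic costs under delayed interaction and bounded speed. For deterministic algorithms and worst-case drift, exact tracking by the center, collision avoidance and connectivity were shown to be incompatible beyond a finite swarm size. For compact swarms with $R>3d$, $V\ge4\nu$ and a small delay, this size is $(d/\nu\tau)^{\Theta(V/\nu)}$. For compact swarms with $R>3d$ and fixed speed and delay, the largest trackable drift is $\Theta(1/\log N)$. A linear multiscale algorithm attains both orders, and the size law carries over to double integrators under the acceleration conditions of Theorem 4.1.

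## References

[1] R. Olfati-Saber, "Flocking for multi-agent dynamic systems: Algorithms and theory," *IEEE Trans. Autom. Control*, vol. 51, no. 3, 2006.

[2] Y. Cao and W. Ren, "Distributed coordinated tracking with reduced interaction via a variable structure approach," *IEEE Trans. Autom. Control*, vol. 57, no. 1, 2012.

[3] S. Rahili, W. Ren, and S. Ghapani, "Distributed convex optimization of time-varying cost functions with swarm tracking behavior for continuous-time dynamics," arXiv:1507.04773, 2015.

[4] S. Rahili and W. Ren, "Distributed convex optimization for continuous-time dynamics with time-varying cost functions," arXiv:1507.04878, 2015.

[5] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, no. 12, 2012.

[6] S. Sun and W. Ren, "Distributed continuous-time optimization with time-varying objective functions and inequality constraints," arXiv:2009.02378, 2020.

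[7] L. Jiang, Z.-G. Wu, and L. Wang, "Distributed adaptive time-varying optimization with global asymptotic convergence," arXiv:2407.20897, 2024.

[8] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[9] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

[10] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[11] R. Fan and N. Lynch, "Gradient clock synchronization," *Distributed Computing*, vol. 18, no. 4, 2006.

[12] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, no. 2, 2010.

[13] D. Burago and B. Kleiner, "Separated nets in Euclidean space and Jacobians of biLipschitz maps," *Geom. Funct. Anal.*, vol. 8, 1998.

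[14] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, no. 5, 1998.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
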